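# The Dimension Potential Heuristics Need to Match Landmarks, Abstractions and Critical Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

A potential heuristic of dimension $k$ is a weighted sum of features that each mention at most $k$ state variables. We determine how large $k$ must be, in the worst case, to match the main families of admissible planning heuristics. Here *matching* means that a consistent, admissible potential heuristic loses less than one cost unit in the given state.

Consider tasks with $n$ variables, positive integer costs and heuristic values polynomial in $n$. Matching $h^{\max}$, LM-cut, or non-negative cost partitionings of Cartesian abstractions of total size polynomial in $n$ takes dimension $\Theta(\sqrt{n\log n})$. Matching the critical path heuristic $h^m$, for fixed $m$, takes dimension $n^{m/(m+1)}$ up to logarithmic factors; for $m\ge3$ the lower bound uses exponentially large variable domains. Matching $h^+$ or merge-and-shrink takes dimension at least $n-1$.

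All lower bounds are unconditional. The proofs rest on approximation by polynomials and include a new lower bound on approximate degree.

## Introduction

Potential heuristics (Pommerening et al. 2015) estimate the goal distance of a state by adding up the weights of its features. Their main parameter is the *dimension*, the number of variables that a feature may mention. In a task with $n$ variables, dimension $n$ suffices to express the perfect heuristic.

Pommerening, Helmert, and Bonet (2017) studied when the admissible and consistent potential heuristics have a compact linear description. They also identified the best such heuristic with an optimal transition cost partitioning over projections. In their experiments, dimension 2 was often perfect in the initial state but sometimes far from it, and they suggested that larger features may be required. Later work measured the dimension of perfect potential heuristics empirically (Corrêa and Pommerening 2019) and added selected conjunctions (Steinmetz and Hoffmann 2018; Fišer and Steinmetz 2024). Correlation complexity (Seipp et al. 2016; Dold and Helmert 2024) measures the dimension needed for satisficing search, where admissibility plays no role.

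These results leave open what a given dimension buys. Helmert and Domshlak (2009) compared landmarks, critical paths and abstractions by asking whether one family can reproduce the value of another in any given state. We ask at which dimension potential heuristics reproduce each of them. The experiments might suggest that a small constant is enough. On the other hand, a single landmark can depend on every variable, which might suggest that $n$ is needed. Neither is true.

The table summarizes our results for tasks with positive integer costs. It lists the dimension needed to lose less than one cost unit against a heuristic value of at most $H$.

| Heuristic | Always sufficient | Necessary for some tasks |
|---|---|---|
| $h^{\max}$, LM-cut, non-negative cost partitioning of relaxed landmarks | $O(\sqrt{n\log H})$ | $\Omega(\sqrt{n\log H})$, for $n^2\le H\le2^n$ |
| Cartesian abstractions with $N$ states in total, non-negative cost partitioning | $O(\sqrt{n\log (NH)})$ | the same as above, with $N=O(n)$ |
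| $h^m$, fixed $m\ge2$ | $O(n^{m/(m+1)}\log H)$ | $\Omega\big((n^m/\log n)^{1/(m+1)}\big)$, with $H=O(n^m)$ |
| $h^+$, merge-and-shrink | $n$ | $n-1$ |

The lower bounds use tasks of polynomial size, except for $h^m$ with $m\ge3$, where the variable domains are exponentially large. The results concern expressive power and give no efficient way to optimize over these dimensions.

Our starting point is that positive costs leave room for approximation: a function that is close to a consistent heuristic becomes consistent after slight rescaling. This ties dimension to the *approximate degree* of Boolean functions. We first use this link to obtain the square-root bounds, and show that the optimality proof of a short A\* search can be compressed in the same way. We then turn to critical paths, for which we prove a new degree lower bound, and to the heuristics that need linear dimension. Finally, we derive a gap between transition and operator cost partitioning.

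## Background

We consider SAS$^+$ tasks $\Pi=\langle\mathcal V,\mathcal O,s_I,s_\star\rangle$ with $n$ finite-domain variables. A *fact* assigns a value to a variable, and we treat partial assignments as sets of facts. A *state* assigns all variables. The initial state is $s_I$, and the goal states are those that contain the partial assignment $s_\star$.

An operator $o$ has a precondition $\mathit{pre}(o)$, an effect $\mathit{eff}(o)$ and a cost $\mathit{cost}(o)$. It induces a transition $s\xrightarrow{o}s'$ from each state $s\supseteq\mathit{pre}(o)$, where $s'$ is $s$ overwritten by $\mathit{eff}(o)$. We write $h^*(s)$ for the cost of a cheapest path from $s$ to a goal state.

**Costs are positive integers** unless stated otherwise. We do not assume transition normal form, because the conversion to it can add operators of cost 0.

A real function $\varphi$ on states is *consistent* if $\varphi(s)\le\mathit{cost}(o)+\varphi(s')$ for every transition $s\xrightarrow{o}s'$. It is *goal-aware* if $\varphi\le0$ on goal states. We call it *valid* if it is both. Valid functions are admissible, and they satisfy

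$$\varphi(s)\le c+\varphi(s')\quad\text{whenever some path from $s$ to $s'$ costs at most $c$.}\tag{1}$$

A function has *dimension* at most $k$ if it is a linear combination of indicator functions of conjunctions of at most $k$ facts. We define

$$h^{\mathrm{pot}}_k(s)=\sup\{\varphi(s):\varphi\text{ is valid and has dimension at most }k\}.$$

This heuristic is consistent and admissible. Dimension $k$ *matches* a heuristic $h$ in $s$ if $h^{\mathrm{pot}}_k(s)>h(s)-1$. Since plan costs are integers, admissible estimates can be rounded up. For integer-valued $h$, matching therefore means dominance after rounding.

For a $\{0,1\}$-valued function $F$ of finite-domain variables, the *approximate degree* $\deg_\eta(F)$ is the least dimension of a function $p$ with $|p-F|\le\eta$ everywhere. We call $F:\Sigma^n\to\{0,1\}$ an *$m$-local disjunction* if
$$F(x)=\bigvee_{T}F_T(x|_T),$$
where $T$ ranges over the $m$-element subsets of $\{1,\dots,n\}$ and the $F_T$ are arbitrary predicates. We use three known results.

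**Fact 1** (Buhrman et al. 1999; see also de Wolf 2008). For $2^{-r}\le\eta\le1/3$, the conjunction and the disjunction of $r$ bits have approximate degree $\Theta(\sqrt{r\log(1/\eta)})$. For smaller $\eta$ the upper bound holds trivially.

**Fact 2.** For fixed $m$ and $0<\eta\le 1/3$, every $m$-local disjunction $F$ has $\deg_\eta(F)=O(n^{m/(m+1)}\log(1/\eta))$, independently of $\Sigma$.

Fact 2 combines two results. Quantum walks evaluate $F$ with bounded error using $O(n^{m/(m+1)})$ queries (Ambainis 2007; Childs and Eisenberg 2005; Magniez et al. 2011), and repetition reduces the error. The acceptance probability of an algorithm with $Q$ queries has dimension at most $2Q$ (Beals et al. 2001; Aaronson and Shi 2004).

**Fact 3.** The 2-local disjunction $\bigvee_{i<j}[x_i=x_j]$ with $|\Sigma|=n$ has $\deg_{1/3}=\Omega(n^{2/3})$ (Aaronson and Shi 2004; Ambainis 2005). For every $\delta>0$ there is a constant $m$ such that some $m$-local disjunctions with $\Sigma=\{0,1\}$ have $\deg_{1/3}=\Omega(n^{1-\delta})$ (Sherstov 2022).

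## Square-Root Dimension

### Compressing Large Features

An approximation of a valid function need not be valid, but it can be repaired.

**Lemma 1.** *Let $\varphi$ be valid with $|\varphi|\le W$, and let $|p-\varphi|\le\delta$ in all states. Then $\varphi'=(p-\delta)/(1+2\delta)$ is valid, has dimension at most that of $p$, and satisfies $|\varphi'-\varphi|\le2\delta(W+1)$.*

**Proof:** In goal states, $p-\delta\le\varphi\le0$. For a transition $s\xrightarrow{o}s'$, we use $\mathit{cost}(o)\ge1$ to get
$$\varphi'(s)-\varphi'(s')\le\frac{\mathit{cost}(o)+2\delta}{1+2\delta}\le\mathit{cost}(o).$$
The error bound follows from $\varphi'-\varphi=(p-\varphi-\delta-2\delta\varphi)/(1+2\delta)$. ∎

A *Cartesian feature* is a conjunction of conditions $V\in D_V$, where $D_V$ is a set of values of the variable $V$. The *total weight* of a weighted sum of features is the sum of the absolute values of its weights. We approximate such a sum term by term, a standard device in the study of approximate degree (e.g., Sherstov 2020).

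Let $\varphi$ be a valid sum of Cartesian features with at most $r$ conditions each and total weight at most $W\ge1$. Put $\delta=\varepsilon/(2W+2)$. The indicator of a single condition has dimension 1. By Fact 1, each feature is therefore within $\delta/W$ of a function of dimension $O(\sqrt{r\log(W/\delta)})$. The weighted sum of these functions is within $\delta$ of $\varphi$, and $|\varphi|\le W$, so Lemma 1 applies.

**Theorem 1.** *Let $\varphi$ be a valid weighted sum of Cartesian features with at most $r$ conditions each and total weight at most $W\ge1$. For $0<\varepsilon\le1$, some valid function of dimension $O(\sqrt{r\log(2W/\varepsilon)})$ is within $\varepsilon$ of $\varphi$ in every state.*

### Landmarks, Abstractions and Search

Fix a state $s$, an integer $H\ge2$ and $0<\varepsilon\le1$.

**Landmarks.** For a set $L$ of operators, let $R_L$ be the smallest set of facts that contains $s$ and that contains $\mathit{eff}(o)$ whenever $o\notin L$ and $\mathit{pre}(o)\subseteq R_L$. We call $L$ a *relaxed landmark* for $s$ if $s_\star\not\subseteq R_L$.

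A non-negative cost partitioning gives such landmarks weights $\lambda_L\ge0$ with $\sum_{L\ni o}\lambda_L\le\mathit{cost}(o)$ for all $o$. Its value is $h(s)=\sum_L\lambda_L$ (Karpas and Domshlak 2009). The LM-cut value has this form and is at least $h^{\max}(s)$ (Helmert and Domshlak 2009).

Scale the weights down so that they sum to $\min\{h(s),H\}$. Let $f_L$ be the Cartesian feature "all facts of the state lie in $R_L$", which Helmert and Domshlak use to turn landmarks into abstractions. It holds in $s$ and fails in all goal states. Only an operator in $L$ can change it from true to false. Hence $\sum_L\lambda_Lf_L$ is valid, and both its value in $s$ and its total weight equal $\min\{h(s),H\}$.

**Abstractions.** A *Cartesian abstraction* partitions the states into classes that are described by Cartesian features (Seipp and Helmert 2018). Projections are a special case.

Consider abstractions with $N$ classes in total. Split the cost of each operator, or of each transition, into non-negative shares. Let $h_i$ be the goal distance in the $i$-th abstraction under its share, and let $h=\sum_ih_i$. Since the shares are non-negative, $\min\{h_i,H\}$ is still consistent with respect to the $i$-th share. Thus
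$$h_H=\sum_i\min\{h_i,H\}$$
is valid and at least $\min\{h,H\}$. It is a sum of Cartesian features of total weight at most $NH$.

We apply Theorem 1 with $r=n$ to both functions.

**Theorem 2.** *Let $H\ge2$ be an integer and $0<\varepsilon\le1$.*

*(a) If $h(s)$ is the value of a non-negative cost partitioning of relaxed landmarks for $s$, then $h^{\mathrm{pot}}_k(s)\ge\min\{h(s),H\}-\varepsilon$ for some $k=O(\sqrt{n\log(H/\varepsilon)})$. This covers LM-cut and $h^{\max}$.*

*(b) If $h$ is a non-negative cost partitioning of Cartesian abstractions with $N$ abstract states in total, then a single valid function of dimension $O(\sqrt{n\log(NH/\varepsilon)})$ is at least $\min\{h,H\}-\varepsilon$ in every state.*

The bound in (a) does not depend on the number of landmarks. The bound in (b) survives when the heuristic is combined with search. This resembles the size–width relation for resolution (Ben-Sasson and Wigderson 2001): a short optimality proof implies one of low dimension.

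**Theorem 3.** *Let $h$ be a fixed heuristic as in Theorem 2(b), and let $H=h^*(s_I)$ be finite and at least 2. If A\* with $h$ expands $E$ states, then $h^{\mathrm{pot}}_k(s_I)\ge H-\varepsilon$ for some $k=O(\sqrt{n\log((N+E)H/\varepsilon)})$.*

**Proof:** Let $g^*(x)$ be the cost of a cheapest path from $s_I$ to $x$, and put $\varphi=\max\{h_H,\,H-g^*\}$. Both arguments of the maximum are consistent and goal-aware, so $\varphi$ is valid. Moreover, $\varphi(s_I)\ge H$.

If $\varphi(x)\ne h_H(x)$, then $g^*(x)+h_H(x)<H$. This implies $h_H(x)=h(x)$, so A\* expands $x$. Hence $\varphi$ arises from $h_H$ by adding at most $E$ indicators of single states, each with weight at most $H$. These are Cartesian features, and Theorem 1 applies with $W=(N+E)H$. ∎

### A Matching Lower Bound

The task $\Pi^\vee_{n,H}$ has binary variables $X_1,\dots,X_n$ and a control variable $C\in\{\mathit{idle},\mathit{free}\}$. Its operators are the following.

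- $\mathit{on}_i$ and $\mathit{off}_i$ change $X_i$ from 0 to 1 and from 1 to 0, provided that $C=\mathit{free}$.
- $\mathit{enter}_i$ changes $C$ from *idle* to *free*, provided that $X_i=1$.
- $\mathit{leave}$ changes $C$ from *free* to *idle*.
- $\mathit{pay}$ changes $C$ from *idle* to *free*.

The operator *pay* costs $H$, and all others cost 1. The initial state is $(0^n,\mathit{idle})$ and the only goal state is $s_\star=(0^n,\mathit{free})$.

Only *pay* is applicable initially, so $h^{\max}(s_I)=h^*(s_I)=H$, and $\{\mathit{pay}\}$ is a relaxed landmark. A Cartesian abstraction with $n+2$ states also yields $H$. Its classes are $\{s_I\}$, the states with $C=\mathit{free}$, and, for each $i$, the idle states whose first 1 is at position $i$.

Let $\varphi$ be valid of dimension $k$ with $\varphi(s_I)>0$. Put $G=\varphi(s_I)-\varphi(s_\star)$, so that $G\ge\varphi(s_I)$. For $x\ne0^n$, the states $(x,\mathit{idle})$ and $s_\star$ reach each other at cost at most $n+1$. By (1), their values differ by at most $n+1$. Therefore
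$$p(x)=\frac{\varphi(s_I)-\varphi(x,\mathit{idle})}{G}$$
has dimension at most $k$ and approximates $x_1\vee\dots\vee x_n$ with error at most $(n+1)/G$.

If $\varphi(s_I)\ge3(n+1)$, this error is at most $1/3$. If $\varphi(s_I)>H-1$ and $H\ge n^2$, it is at most $1/(\sqrt H-1)$. Fact 1 now gives the following result.

**Theorem 4.** *There is a constant $c>0$ such that, in $\Pi^\vee_{n,H}$, we have $h^{\mathrm{pot}}_k(s_I)\le3(n+1)$ for all $k\le c\sqrt n$ and all $H$. For $n\ge4$ and $n^2\le H\le2^n$, matching $h^{\max}$ in $s_I$ requires dimension $\Omega(\sqrt{n\log H})$.*

Below dimension $c\sqrt n$, potential heuristics thus guarantee no positive fraction of $h^{\max}$.

The example also shows that Theorem 2 needs positive costs. If all operators other than *pay* cost 0, then $p$ equals the disjunction exactly. The disjunction has degree $n$, so any positive heuristic value then requires dimension $n$.

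## Critical Path Heuristics

We recall the heuristic $h^m$ (Haslum and Geffner 2000). The *regression* of a partial assignment $c$ through an operator $o$ is
$$\mathit{regr}(c,o)=\mathit{pre}(o)\cup(c\setminus\mathit{eff}(o)).$$
It is defined if $c$ does not contradict $\mathit{eff}(o)$ and the result is a partial assignment.

Let $\gamma$ map partial assignments of size at most $m$ to $\mathbb N_0\cup\{\infty\}$. For an arbitrary partial assignment $r$, let $\hat\gamma(r)$ be the maximum of $\gamma(c)$ over all $c\subseteq r$ with $|c|\le m$. For a state $s$, take the pointwise greatest $\gamma$ that satisfies

$$\gamma(c)=0\ \text{ for }c\subseteq s,\qquad\gamma(c)\le\mathit{cost}(o)+\hat\gamma(\mathit{regr}(c,o))\ \text{ whenever defined.}\tag{2}$$

Then $h^m(s)=\hat\gamma(s_\star)$. Throughout this section, $m\le n$ is a constant.

### Upper Bound

Consider a transition $x\xrightarrow{o}x'$ and a set $c\subseteq x'$. Then $\mathit{regr}(c,o)$ is defined and contained in $x$, so (2) gives $\hat\gamma(x')\le\mathit{cost}(o)+\hat\gamma(x)$. With $H'=\min\{h^m(s),H\}$, the function
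$$\varphi(x)=\max\{0,\,H'-\hat\gamma(x)\}=\sum_{j=1}^{H'}\big(1-[\hat\gamma(x)\ge j]\big)$$
is therefore consistent. It vanishes in goal states and equals $H'$ in $s$.

Each predicate $[\hat\gamma(x)\ge j]$ is an $m$-local disjunction. Put $\delta=\varepsilon/(2H+2)$, approximate each predicate within $\delta/H$ by Fact 2, and apply Lemma 1.

**Theorem 5.** *For every state $s$, integer $H\ge2$ and $0<\varepsilon\le1$, we have $h^{\mathrm{pot}}_k(s)\ge\min\{h^m(s),H\}-\varepsilon$ for some $k=O(n^{m/(m+1)}\log(H/\varepsilon))$.*

### From Disjunctions to Planning Tasks

For the converse, we turn an arbitrary $m$-local disjunction $F$ on $\Sigma^n$ into a task $\Pi_{F,H}$. The task can cheaply write down any input with $F(x)=0$, but needs an expensive operator to produce one with $F(x)=1$.

The variables are $X_1,\dots,X_n$, with domain $\Sigma\cup\{\bot\}$, and a control variable $C$. A *witness on $T$* is an assignment of values from $\Sigma$ to the variables indexed by $T$ that makes $F_T$ true. Let $L=\binom{n-1}{m-1}$, and let $T_{i,1},\dots,T_{i,L}$ list the $m$-element sets that contain $i$. The values of $C$ are *idle*, *free*, and the triples $\langle i,v,\ell\rangle$ with $1\le i\le n$, $v\in\Sigma$ and $0\le\ell\le L$.

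| Operator | Precondition | Effect |
|---|---|---|
| start | $C=\mathit{idle}$ | $C=\langle i,v,0\rangle$ |
| check | $C=\langle i,v,\ell-1\rangle$ and $u$ | $C=\langle i,v,\ell\rangle$ |
| write | $C=\langle i,v,L\rangle$ | $X_i=v$, $C=\mathit{idle}$ |
| erase | $C=\mathit{idle}$ | $X_i=\bot$ |
| enter | $C=\mathit{idle}$ and a witness | $C=\mathit{free}$ |
| set | $C=\mathit{free}$ | $X_i=v'$, for $v'\in\Sigma\cup\{\bot\}$ |
| leave | $C=\mathit{free}$ | $C=\mathit{idle}$ |
| pay | $C=\mathit{idle}$ | $C=\mathit{free}$ |

In *check*, $u$ ranges over the assignments to the variables indexed by $T_{i,\ell}\setminus\{i\}$ for which $u\cup\{X_i=v\}$ is not a witness. These assignments may use $\bot$.

Again, *pay* costs $H$ and all other operators cost 1. The initial state is $(\bot^n,\mathit{idle})$ and the only goal state is $s_\star=(\bot^n,\mathit{free})$. The size of the task is polynomial in $n$, $|\Sigma|$ and $\log H$. Put $\Delta=n(L+2)$.

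**Proposition 1.** *Let $H>5\Delta$ and $k<\deg_{1/3}(F)$. In $\Pi_{F,H}$,*
$$h^m(s_I)=h^*(s_I)=H\qquad\text{and}\qquad h^{\mathrm{pot}}_k(s_I)\le3\Delta.$$
*A\* with $h^m$ selects the goal right after expanding $s_I$, while A\* with $h^{\mathrm{pot}}_k$ expands at least $|F^{-1}(0)|$ states.*

**Proof:** Call the following sets of facts *bad*:

- every witness;
- the set $\{C=\mathit{free}\}$;
- every set $\{C=\langle i,v,\ell\rangle\}\cup u$ such that $u$ does not assign $X_i$ and $u\cup\{X_i=v\}$ is a witness on one of $T_{i,1},\dots,T_{i,\ell}$.

Bad sets have at most $m$ facts, and they mention neither $\bot$ nor *idle*. A state is *safe* if it contains no bad set.

Every operator other than *pay* leads from safe states to safe states. Indeed, *enter*, *set* and *leave* are not applicable in safe states, and *start* and *erase* create no bad set. The precondition of *check* excludes the additional bad sets for the next index $\ell$. A witness created by *write* would have formed a bad set with $C=\langle i,v,L\rangle$ in the preceding state.

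Let $s$ be safe. Define $\gamma(c)=H$ if $c$ contains a bad set, and $\gamma(c)=0$ otherwise. We claim that $\gamma$ satisfies (2). The only case to check is that $c$ contains a bad set and $o\ne\mathit{pay}$.

Suppose that $\mathit{regr}(c,o)$ contains no bad set. Complete it to a state using $\bot$ and *idle*. This state is safe, $o$ is applicable in it, and the successor contains $c$, a contradiction. So $\hat\gamma(\mathit{regr}(c,o))=H$, which proves the claim.

The goal contains a bad set, so $h^m(s)\ge H$ for all safe $s$. The initial state is safe, and *pay* is a plan for it. Hence $h^m(s_I)=h^*(s_I)=H$. All successors of $s_I$ other than the goal are safe, so their $f$-values under $h^m$ exceed $H$.

Now let $\varphi$ be valid of dimension at most $k$, and let $x\in\Sigma^n$.

- If $F(x)=0$, we reach $(x,\mathit{idle})$ from $s_I$ at cost $\Delta$ by writing the values in order, since no check can fail. We return at cost $n$ by erasing them.
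- If $F(x)=1$, the states $(x,\mathit{idle})$ and $s_\star$ reach each other at cost $n+1\le\Delta$.

Suppose that $\varphi(s_I)\ge3\Delta$, and put $G=\varphi(s_I)-\varphi(s_\star)\ge3\Delta$. By (1), the function $(\varphi(s_I)-\varphi(x,\mathit{idle}))/G$ is within $1/3$ of $F$. This contradicts $k<\deg_{1/3}(F)$, so $h^{\mathrm{pot}}_k(s_I)\le3\Delta$.

Finally, each state $(x,\mathit{idle})$ with $F(x)=0$ has $f$-value at most $\Delta+n+3\Delta<H$ under $h^{\mathrm{pot}}_k$. This heuristic is consistent, so A\* expands all these states. ∎

### A Lower Bound on Approximate Degree

It remains to show that the exponent in Fact 2 cannot be improved. Belovs and Špalek (2013) proved the corresponding lower bound for quantum queries. Their result does not carry over, because approximate degree can be smaller than quantum query complexity. For $m\ge3$ we know of no earlier degree bound with this exponent.

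Let $m\ge2$, let $\mathcal T$ be the set of $m$-element subsets of $\{1,\dots,n\}$, and let $t=|\mathcal T|$. The value $x_i$ consists of one bit $x_i[T]$ for each $T\in\mathcal T$ that contains $i$, so $|\Sigma|=2^L$. Define
$$z_T(x)=\bigoplus_{i\in T}x_i[T],\qquad F_m(x)=\bigvee_{T\in\mathcal T}z_T(x).$$

We follow the classical route of averaging down to one variable and applying Markov's inequality (Nisan and Szegedy 1994). The obstacle is that a feature on $k$ variables sees about $k^m$ of the bits $z_T$, so the resulting polynomial can have degree about $k^m$. We show that, on a suitable interval, all its terms beyond degree $O(k\log n)$ are negligible.

**Theorem 6.** *For fixed $m\ge2$, we have $\deg_{1/3}(F_m)=\Omega\big((n^m/\log n)^{1/(m+1)}\big)$.*

**Proof:** Let $p$ have dimension at most $k$, where $1\le k\le n$, and let $|p-F_m|\le1/3$.

*Averaging.* For $z\in\{0,1\}^{\mathcal T}$, let $q(z)$ be the mean of $p(x)$ over all $x$ with $z_T(x)=z_T$ for every $T$. Then $q(0)\in[-\frac13,\frac13]$, and $q(z)\in[\frac23,\frac43]$ for $z\ne0$.

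Given $z$, the bits that belong to different sets $T$ are independent. Any proper subset of the $m$ bits that belong to one set $T$ is uniformly distributed. The mean of a feature on the variable set $I$ therefore depends only on the $z_T$ with $T\subseteq I$.

*Expansion.* Put
$$J=\lceil k\log_2n\rceil+5,\qquad\rho=\min\Big\{\frac12,\ \frac{J}{8e\,k^m}\Big\}.$$
If the $z_T$ are independent with mean $\rho$, then the functions
$$\chi_A(z)=\prod_{T\in A}\frac{z_T-\rho}{\sqrt{\rho(1-\rho)}},\qquad A\subseteq\mathcal T,$$
form an orthonormal basis. Write $q=\sum_Ac_A\chi_A$. By Parseval's identity, $\sum_Ac_A^2\le(4/3)^2<2$.

By the averaging step, $c_A=0$ unless all members of $A$ lie in a common set of $k$ indices. The number of such families $A$ with $|A|=j\ge1$ is at most $n^k(k^m)^j/j!\le n^k(ek^m/j)^j$. The Cauchy–Schwarz inequality gives
$$\Big|\sum_{|A|=j}c_A\Big|\le\sqrt2\,n^{k/2}\Big(\frac{ek^m}{j}\Big)^{j/2}.\tag{3}$$

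*Truncation.* Let $P(\theta)$ be the expectation of $q$ when the $z_T$ are independent with mean $\theta$. Then
$$P(\theta)=\sum_{j\ge0}\Big(\sum_{|A|=j}c_A\Big)\Big(\frac{\theta-\rho}{\sqrt{\rho(1-\rho)}}\Big)^j.$$
For $\theta\in[0,\rho]$, the base of the last factor has absolute value at most $\sqrt{2\rho}$. By (3) and the choice of $\rho$, each term with $j>J$ has absolute value at most
$$\sqrt2\,n^{k/2}\Big(\frac{2e\rho k^m}{j}\Big)^{j/2}\le\sqrt2\,n^{k/2}\,2^{-j}.$$
Together these terms contribute at most $\sqrt2\,n^{k/2}2^{-J}<1/20$. The terms with $j\le J$ thus form a polynomial $Q$ of degree at most $J$ with $|Q-P|<1/20$ on $[0,\rho]$. In particular, $|Q|\le2$ on this interval.

*Markov's inequality.* We claim that $\rho t\le72J^2$. This is clear if $\rho<3/t$, so assume that $\theta_0=3/t\le\rho$. We have $P(0)\le\frac13$ and
$$P(\theta_0)\ge\tfrac23-(1-\theta_0)^t\ge\tfrac23-e^{-3}.$$
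Hence $Q(\theta_0)-Q(0)>\frac16$. Markov's inequality for polynomials gives $|Q'|\le4J^2/\rho$ on $[0,\rho]$. Thus $\frac16\le12J^2/(\rho t)$, which proves the claim.

If $\rho=\frac12$, the claim yields $k=\Omega(n^{m/2}/\log n)$, which is stronger than required. Otherwise it yields $t\le576e\,k^mJ=O(k^{m+1}\log n)$. Since $t=\Theta(n^m)$, the theorem follows. ∎

We apply Proposition 1 with $H=5\Delta+1$ to $F_m$ and to the functions in Fact 3.

**Theorem 7.** *For fixed $m\ge2$, there are tasks with $n+1$ variables, domain sizes $2^{O(n^{m-1})}$ and $h^m(s_I)=h^*(s_I)=O(n^m)$ in which matching $h^m$ in $s_I$ requires dimension*
$$\Omega\big((n^m/\log n)^{1/(m+1)}\big).$$
*Among tasks of size polynomial in $n$, matching $h^2$ can require dimension $\Omega(n^{2/3})$. For every $\delta>0$, there is a constant $m$ such that matching $h^m$ on such tasks can require dimension $\Omega(n^{1-\delta})$.*

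## Linear Dimension

Two further families admit essentially no saving. For both we use the uniform distributions on bit vectors of even and of odd parity. These agree on any $n-1$ coordinates, so a function of dimension less than $n$ has the same mean under both.

**Merge-and-shrink.** Take $n$ binary variables, the initial state $0^n$ and the goal state $10^{n-1}$. Flipping two adjacent variables costs 1, and flipping only the first variable costs $H$.

Merge the variables in order and keep only their parity after each merge. This gives a merge-and-shrink abstraction (Helmert et al. 2014) that never has more than four states. Its value in $s_I$ is $H$.

Let $\varphi$ be valid of dimension less than $n$. Every even state is reachable from $s_I$ at cost at most $n-1$, and every odd state reaches the goal at cost at most $n-1$. By (1), the common mean of $\varphi$ is at least $\varphi(s_I)-(n-1)$ and at most $n-1$. Hence $\varphi(s_I)\le2n-2$.

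**Delete relaxation.** Take variables $X_1,\dots,X_n$ with domain $\{\bot,0,1\}$, all initially $\bot$. A control variable $C$ has values $\langle j,b\rangle$ with $0\le j\le2n$ and $b\in\{0,1\}$. It starts at $\langle0,0\rangle$, and the goal is $C=\langle2n,1\rangle$.

All operators cost 1. An *assignment* operator sets some $X_i$ to 0 or 1 and has no precondition. For $v\in\{0,1\}$, a *read* operator changes $C$ from $\langle j-1,b\rangle$ to $\langle j,b\oplus v\rangle$ if $X_i=v$, where $i\equiv j\pmod n$.

Every relaxed plan contains a chain of $2n$ reads whose values have odd parity. Each variable is read twice, so some variable is read with both values. The plan therefore contains at least $n+1$ assignments, and $h^+(s_I)\ge3n+1$.

Let $\varphi$ be valid of dimension less than $n$, and consider the states $(x,\langle n,0\rangle)$ for $x\in\{0,1\}^n$. For even $x$, such a state is reachable from $s_I$ at cost $2n$. For odd $x$, it reaches a goal state at cost $n$. Comparing the two means gives $\varphi(s_I)\le3n$.

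**Theorem 8.** *There are polynomial-size tasks with $n$ variables in which matching a merge-and-shrink heuristic of constant size requires dimension $n$. There are polynomial-size unit-cost tasks with $n+1$ variables in which matching $h^+$ requires dimension at least $n$.*

## Relation to Cost Partitioning

Operator cost partitioning (OCP) divides the cost of each operator among several abstractions. Transition cost partitioning (TCP) may divide the cost of each transition separately, and it can be strictly stronger (Keller et al. 2016).

A task is in transition normal form if it has a single goal state and each operator mentions the same variables in its precondition and its effect. For such tasks, Pommerening, Helmert, and Bonet (2017) showed that $h^{\mathrm{pot}}_k$ equals the optimal TCP over all projections to at most $k$ variables, with negative costs allowed.

Theorem 2 thus says that TCP recovers landmark information from patterns that contain a vanishing fraction of the variables, as long as $\log H=o(n)$. OCP cannot do this. Note that $\Pi^\vee_{n,H}$ is in transition normal form once unchanged preconditions are repeated as effects.

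**Theorem 9.** *(a) Consider a task in transition normal form with positive integer costs, and a state whose LM-cut value is at most $H\ge2$. The optimal TCP over all projections to $O(\sqrt{n\log H})$ variables matches LM-cut in this state.*

*(b) In $\Pi^\vee_{n,H}$, where $h^{\max}(s_I)=H$, every OCP over projections that each omit at least one variable has value at most $4n-1$ in $s_I$. This holds even with negative costs.*

**Proof:** Part (a) is Theorem 2(a) with $\varepsilon=1/2$.

For (b), let $M$ be the multiset that contains each $\mathit{enter}_i$, $\mathit{on}_i$ and $\mathit{off}_i$ once and *leave* $n-1$ times. Its cost is $4n-1$. We show that every projection in question has an abstract plan that uses exactly the operators in $M$.

If the projection omits $X_j$, apply $\mathit{enter}_j$ and switch all variables on. Then apply *leave* and $\mathit{enter}_i$ for each $i\ne j$, and switch all variables off. If it omits $C$, switch all variables on, apply the *enter* and *leave* operators, and switch all variables off.

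Each abstract goal distance is thus at most the cost of $M$ under the share of that projection. The shares sum to at most the original costs, so the distances sum to at most $4n-1$. ∎

## Conclusion

We have placed the main families of admissible heuristics in the hierarchy of potential heuristics. For positive integer costs and polynomially bounded values, the required dimension grows with exponent $1/2$ for landmarks and for non-negative partitionings of polynomial-size Cartesian abstractions. The exponent is $m/(m+1)$ for $h^m$ when domain sizes are unrestricted, and 1 for $h^+$ and merge-and-shrink.

In particular, no fixed dimension subsumes even $h^{\max}$, however much time is spent on the weights. Our lower bounds on $h^{\mathrm{pot}}_k$ use consistency only between reachable, solvable states, so mutex information and dead-end pruning do not remove them.

Two questions remain open. One is whether the exponent $m/(m+1)$ is also necessary for $m\ge3$ when domains have polynomial size. The other is whether the total weight in Theorem 1 can be replaced by the number of features. This would extend Theorem 2(b) to cost partitionings with arbitrary negative costs.
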